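# On the minimal ℓ₁ representation of one off-grid spike and the sharp constant in Cartwright's theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

A single spike lies between two points of a uniform grid. It is observed, without noise, through ideal low-pass measurements that fill a fraction $\alpha$ of the Nyquist band. We look for its representation on the grid with least $\ell_1$ norm. Explicit answers were known for special values of $\alpha$, notably when the oversampling ratio $1/\alpha$ is an integer.

We give an explicit optimum for every $0<\alpha<1$, both on the line and for finite oversampled Fourier dictionaries. Its support is a rounded arithmetic progression with one additional point. On the line, the optimum is unique exactly when $\alpha$ is irrational. By duality we obtain the best constant in Cartwright's theorem for every type below $\pi$, and the best bound for a polynomial of degree $d$ on the unit circle in terms of its values at the $m$-th roots of unity, for all $m>d$. As a function of $\alpha$, the constant is the integral of an explicit infinite product. At each reduced fraction $p/q$ its increments have exponent $1-1/q$ on the left and $1+1/q$ on the right.

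*Index terms*—Basis pursuit, Cartwright's theorem, grid mismatch, oversampling, peak value, redundant dictionaries.

## 1 Introduction

Take integers $m>d\ge1$, set $n=d+1$, and let

$$a(t)=\big(e^{2\pi i(l-d/2)t/m}\big)_{0\le l\le d}.$$

Up to phase factors, the $(n,m)$ matrix $A$ with columns $a(0),\dots,a(m-1)$ is the oversampled Fourier dictionary. For $0<\tau<1$ we study

$$\min_x\ \|x\|_1\quad\text{subject to}\quad Ax=a(\tau). \tag{LP}$$

The corresponding problem on the line, in which any real $\alpha\in(0,1)$ may take the place of $d/m$, is

$$\min_{x\in\ell_1(\mathbb Z)}\|x\|_1\quad\text{subject to}\quad \sum_k x_ke^{i\omega k}=e^{i\omega\tau}\ \text{ for }|\omega|\le\pi\alpha. \tag{LP$_\alpha$}$$

Fuchs [1] gives conditions under which $\ell_1$ minimization recovers a sparse combination of columns. He ends by observing that a continuous parameter generally misses the grid, so that no such combination exists, and that for one component the optimum samples an interpolating function. Fuchs and Delyon [2] obtained this function for integer $1/\alpha$. Duval and Peyré [3] later described the support of the penalized criterion in the limit of thin grids.

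The dual question is older. Cartwright [4] proved that an entire function of exponential type at most $\pi\alpha<\pi$ which is bounded on the integers satisfies

$$\sup_{t\in\mathbb R}|f(t)|\le C(\alpha)\,\sup_{k\in\mathbb Z}|f(k)|.$$

We write $C(\alpha)$ for the best constant. It is the largest possible peak of an oversampled signal whose samples are bounded by one [5].

Classical work [6, 7, 8] shows that $C(\alpha)$ grows logarithmically as $\alpha\to1$, and that $C(\alpha)\le1/\cos(\pi\alpha/2)$, with equality for integer $1/\alpha$. The values $\alpha=1-1/q$ correspond to ordinary trigonometric interpolation and its Lebesgue constant. For polynomials sampled at roots of unity, the order of growth is found in [9], and explicit bounds, sharp for special pairs $(d,m)$, in [10, 11]. To our knowledge, neither the optimum nor the constant was known for a general ratio.

We determine both. Put

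$$\lambda_0=1,\qquad \lambda_j=\lceil j/\alpha\rceil\ \ (j\ge1),\qquad \mu_j=\lambda_j-\tfrac12,\qquad \Lambda=\{\lambda_j,\,1-\lambda_j:\ j\ge0\}. \tag{1}$$

For every $\tau\in(0,1)$, Lagrange interpolation on $\Lambda$ solves (LP$_\alpha$), and a finite version solves (LP) (Theorems 2 and 3). We also decide when these optima are unique (Theorems 2 and 4). For every $0<\alpha<1$, the constant is (Theorem 5)

$$C(\alpha)=1+\int_0^\alpha\rho(\beta)\,d\beta,\qquad \rho(\beta)=\frac{\pi^2\beta}{4}\prod_{j=1}^\infty\frac{\beta^2\big(\lceil j/\beta\rceil-\frac12\big)^4}{j^2\,\lceil j/\beta\rceil\big(\lceil j/\beta\rceil-1\big)}, \tag{2}$$

where the product converges for almost every $\beta$. The function $C$ has a singularity at every rational point (Theorem 6).

The main step is Theorem 1. It shows that the samples of the dual certificate become monotone, up to known signs, when the integers $k$ are ordered by the fractional part $\{\alpha k\}$.

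Several ingredients have antecedents. Rounded progressions occur in the solution of the Turán problem for periodic positive definite functions [12]. Sets like $\Lambda$, and the exchange of $k$ with $\{\alpha k\}$, are used in sampling on quasicrystals [13, 14]. The monotone profile below resembles the hull function of Aubry–Mather theory [15]. We use no result from these four papers.

## 2 The criterion

The unknown $x$ may be complex. Throughout, $y$ stands for $z-\frac12$. We write $u\asymp v$ when $u/v$ stays between two positive constants.

Let $B_\alpha$ be the space of entire functions of exponential type at most $\pi\alpha$ that are bounded on $\mathbb R$. We use three standard facts [8].

⋄ If $f\in B_\alpha$, $\alpha\le\alpha^*<1$, and $|f(k)|\le1$ on $\mathbb Z$, then

$$|f(z)|\le Ke^{\pi\alpha|\operatorname{Im}z|}, \tag{3}$$

where $K$ depends only on $\alpha^*$.

⋄ Consequently, if $f_\nu\in B_{\alpha_\nu}$ are bounded by one on $\mathbb Z$ and $\alpha_\nu\to\alpha<1$, a subsequence converges locally uniformly to an element of $B_\alpha$.

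⋄ By Jensen's formula, a nonzero element of $B_\alpha$ cannot vanish on a set of integers of density greater than $\alpha$.

A vector $x$ is feasible for (LP$_\alpha$) if and only if

$$\sum_kx_kf(k)=f(\tau) \tag{4}$$

for all $f\in B_\alpha$. To see that feasibility implies (4), consider $f((1-\varepsilon)z)(\sin\delta z)^2/(\delta z)^2$ with $\delta=\pi\alpha\varepsilon/2$. This is the Fourier integral of a continuous function over the band, so it satisfies (4). Now let $\varepsilon\to0$ by dominated convergence.

For (LP), feasibility means that (4) holds on the space

$$T_{d,m}=\{e^{-i\pi dz/m}Q(e^{2\pi iz/m}):\ \deg Q\le d\}\subset B_{d/m}.$$

Its elements satisfy $f(z+m)=(-1)^df(z)$. A nonzero element has at most $d$ zeros in $[0,m)$, counted with multiplicity. If $S$ consists of $d+1$ points distinct modulo $m$, interpolation on $S$ is uniquely solvable, with Lagrange functions

$$L_k(z)=\prod_{l\in S,\ l\ne k}\frac{\sin(\pi(z-l)/m)}{\sin(\pi(k-l)/m)},\qquad k\in S. \tag{5}$$

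We use the usual duality argument, as in [1, Section 6].

**Lemma 1:** Let $x$ be feasible for (LP) or (LP$_\alpha$), and let $F$ belong to $T_{d,m}$ or $B_\alpha$ respectively. Suppose that $|F(k)|\le1$ and $F(k)x_k=|x_k|$ for all $k$. Then $x$ is optimal, the minimum is $F(\tau)$, and every optimum $x'$ satisfies $F(k)x'_k=|x'_k|$ for all $k$.

**Proof:** For feasible $x'$, (4) gives $\|x\|_1=F(\tau)=\sum F(k)x'_k\le\|x'\|_1$. Equality requires equality term by term. □

## 3 Separability condition

Let $\alpha=p/q\in(0,1)$ be in lowest terms. Define the *profile* $\phi$ of $f\in T_{p,q}$ on $\alpha\mathbb Z+\mathbb Z=q^{-1}\mathbb Z$ by

$$\phi(\alpha k-j)=(-1)^jf(k),\qquad k,j\in\mathbb Z. \tag{6}$$

This is consistent because $f(k+q)=(-1)^pf(k)$. It satisfies $\phi(t+1)=-\phi(t)$.

**Theorem 1:** There is a unique $F_\alpha\in T_{p,q}$ whose profile equals $1$ at $0,1/q,\dots,p/q$. It is real on $\mathbb R$, and its profile decreases strictly from $1$ to $-1$ along $p/q,(p+1)/q,\dots,1$.

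**Proof:** The conditions prescribe real values at $p+1$ integers distinct modulo $q$. By (5) they determine a unique $F=F_\alpha$, which is real. Let $\phi$ be its profile, so that $\phi(1)=-1$.

Choose integers $u,v$ with $\alpha u-v=1/q$, and set

$$D(z)=(-1)^vF(z+u)-F(z). \tag{7}$$

Then $D\in T_{p,q}$ has profile $\phi(t+1/q)-\phi(t)$. Since $\phi$ is not constant, $D\ne0$.

The profile of $D$ vanishes at $0,\dots,(p-1)/q$. Thus $D(k)=0$ whenever $\{\alpha k\}<\alpha$, that is, whenever $\lfloor\alpha k\rfloor=\lfloor\alpha(k-1)\rfloor+1$. There are $p$ such integers in $[0,q)$. They therefore account for all the real zeros of $D$, and these zeros are simple.

So $D$ changes sign exactly at the integers where $\lfloor\alpha k\rfloor$ increases. At all other integers, the numbers

$$(-1)^{\lfloor\alpha k\rfloor}D(k)=\phi(\{\alpha k\}+1/q)-\phi(\{\alpha k\})$$

are nonzero and have a common sign. These are the increments of $\phi$ between $p/q$ and $1$. Their sum is $-2$, so they are all negative. □

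In particular $|F_\alpha(k)|\le1$ on $\mathbb Z$, with equality exactly when $\{\alpha k\}\le\alpha$. Since $\alpha\lambda_j-j$ and $\alpha(1-\lambda_j)+j$ lie in $[0,\alpha]$,

$$F_\alpha(\lambda_j)=F_\alpha(1-\lambda_j)=(-1)^j,\qquad j\ge0. \tag{8}$$

For the same reason, (8) remains true with $\lambda_j$ replaced by $\tilde\lambda_j=\lfloor j/\alpha\rfloor+1$.

## 4 Finite dictionaries

**Theorem 2:** Let $m>d\ge1$, $\alpha=d/m$, $0<\tau<1$, and $S=\{0,\lambda_0,\dots,\lambda_{d-1}\}$. The vector with $x_k=L_k(\tau)$ on $S$ and $x_k=0$ elsewhere is an optimum of (LP). The minimum is $F_\alpha(\tau)$. The optimum is unique if and only if $\gcd(d,m)=1$.

**Proof:** The set $S$ consists of $d+1$ integers in $[0,m)$, so $x$ is feasible. At $z=\tau$, a factor in (5) is negative exactly when $l$ lies between $\tau$ and $k$. Hence $x_0>0$ and $x_{\lambda_j}$ has sign $(-1)^j$. Write $\alpha=p/q$ in lowest terms. Since $T_{p,q}\subset T_{d,m}$, Lemma 1 applies with $F_\alpha$, by Theorem 1 and (8).

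If $\gcd(d,m)=1$, then $|F_\alpha(k)|=1$ at exactly $d+1$ integers in $[0,m)$. Every optimum is therefore supported on $S$, and the columns indexed by $S$ are independent.

Otherwise $p\le d-1$. Replacing the node $\lambda_p=q$ by $\tilde\lambda_p=q+1$ preserves the order of the nodes and the values of $F_\alpha$ on them. This produces a second optimum. □

**Remark:** The vectors $a(t)$ lie in a real Euclidean space of dimension $n$. In the coprime case the selected columns form a basis of that space, so $F_\alpha$ is the certificate in the separability condition of [1, Eq. (6)]. Theorem 1 says that this condition holds. By [1, Theorem 2], the minimizer over real $x$ of $\frac12\|Ax-a(\tau)\|_2^2+h\|x\|_1$ has support $S$, with the same signs, for all small $h>0$.

## 5 Arbitrary oversampling ratios

For any $0<\alpha<1$, define

$$G_\alpha(z)=\prod_{j\ge0}\Big(1-\frac{y^2}{\mu_j^2}\Big),\qquad c_k(z)=\frac{G_\alpha(z)}{G_\alpha'(k)(z-k)}\quad(k\in\Lambda), \tag{9}$$

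and set $c_k=0$ outside $\Lambda$. For $0<\tau<1$ we have $0<G_\alpha(\tau)\le G_\alpha(\frac12)=1$. The sign of $c_k(\tau)$ is $(-1)^j$ at $k=\lambda_j$ and at $k=1-\lambda_j$.

**Theorem 3:** Let $0<\alpha<1$ and $0<\tau<1$.

1) Every $f\in B_\alpha$ satisfies $f(z)=\sum_kc_k(z)f(k)$ on $\mathbb C$, with absolute convergence.

2) There is a unique $F_\alpha\in B_\alpha$ satisfying (8). It is bounded by one on $\mathbb Z$, and it depends continuously on $\alpha$ for locally uniform convergence.

3) The vector $c(\tau)$ is an optimum of (LP$_\alpha$), and the minimum is $F_\alpha(\tau)$.

**Proof:** Choose fractions $\alpha_\nu=p/q$ decreasing strictly to $\alpha$, with $p$ odd and $q$ a power of two. For fixed $j$, $\lambda_j(\alpha_\nu)=\lambda_j(\alpha)$ for large $\nu$.

Let $S_\nu$ consist of the $p+1$ integers $\frac12\pm\mu_j(\alpha_\nu)$ with $0\le j\le(p-1)/2$. For these indices, $j+\frac12\le\mu_j(\alpha_\nu)<q/2$. The Lagrange functions of $S_\nu$ in $T_{p,q}$ are

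$$L_k^\nu(z)=\frac{g_\nu(z)}{g_\nu'(k)\,\frac q\pi\sin\frac{\pi(z-k)}q},\qquad g_\nu(z)=\prod_{j=0}^{(p-1)/2}\Big(1-\frac{\sin^2(\pi y/q)}{\sin^2(\pi\mu_j(\alpha_\nu)/q)}\Big).$$

Set $L^\nu_k=0$ outside $S_\nu$. On compact sets the $j$-th factor is $1+O((j+1)^{-2})$, uniformly in $\nu$. Hence $g_\nu\to G_\alpha$ locally uniformly, and $L^\nu_k(\tau)\to c_k(\tau)$ for each $k$.

Counting signs as in Theorem 2 gives $\sum_k|L_k^\nu(\tau)|=F_{\alpha_\nu}(\tau)$, which is bounded by (3). Thus $c(\tau)\in\ell_1$.

Let $f$ have a smooth Fourier transform with compact support in $(-\pi\alpha,\pi\alpha)$. By Poisson summation, $\sum_l(-1)^lf(t+lq)$ belongs to $T_{p,q}$ for large $\nu$. It differs from $f(t)$ by $o(1)$, uniformly for $|t|\le q/2+1$. Therefore $\sum_kL_k^\nu(\tau)f(k)\to f(\tau)$.

Since $f(k)\to0$ as $|k|\to\infty$, the same sums tend to $\sum_kc_k(\tau)f(k)$. As $f$ was arbitrary, the constraint of (LP$_\alpha$) holds on the open band, and by continuity on the closed band. So (4) holds for $c(\tau)$.

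Next, we have

$$c_k(z)=c_k(\tfrac12)\,G_\alpha(z)\,\frac{\frac12-k}{z-k}. \tag{10}$$

The series in 1) therefore converges locally uniformly. Both sides of 1) are entire and agree on $(0,1)$, which proves 1).

A subsequence of $F_{\alpha_\nu}$ converges to a function in $B_\alpha$ that satisfies (8) and is bounded by one on $\mathbb Z$. By 1), only one element of $B_\alpha$ satisfies (8). For rational $\alpha$ it is thus the function of Theorem 1. Lemma 1 now gives 3).

We can repeat the construction with $\alpha_\nu$ increasing strictly to $\alpha$. This gives an interpolation formula with coefficients $\tilde c_k$ on the nodes $\tilde\lambda_j,1-\tilde\lambda_j$. On these nodes $F_\alpha$ equals $(-1)^j$: for irrational $\alpha$ the nodes are unchanged, and for rational $\alpha$ this was noted after (8). Hence $\tilde c(\tau)$ is also optimal.

Finally, let $\beta\to\alpha$ from one side. Any limit of $F_\beta$ belongs to $B_\alpha$ and agrees with $F_\alpha$ on one of the two sets of nodes. It therefore equals $F_\alpha$. Compactness gives continuity. □

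By uniqueness, $F_\alpha$ is real on $\mathbb R$ and $F_\alpha(1-z)=F_\alpha(z)$.

For irrational $\alpha$, (6) defines a profile $\phi_\alpha$ of $F_\alpha$ on the dense group $\alpha\mathbb Z+\mathbb Z$. Strict inequalities between numbers $\alpha k-j$ persist under small changes of $\alpha$. Theorem 1 and continuity therefore show that $\phi_\alpha$ equals $1$ on $[0,\alpha]$ and is nonincreasing on $[0,1]$. In this case $\Lambda=\{k:\{\alpha k\}\le\alpha\}$.

To estimate $G_\alpha$, we introduce the rounding errors

$$e_j=\alpha\mu_j-j=\alpha\big(\lceil j/\alpha\rceil-j/\alpha-\tfrac12\big),\qquad |e_j|\le\alpha/2\qquad(j\ge1).$$

For $\alpha=p/q$ in lowest terms, they are periodic with mean $-1/(2q)$. Those built from $\tilde\lambda_j$ have mean $+1/(2q)$.

**Lemma 2:** If $|1/\alpha-r/s|\le2/s^2$ with $r,s$ coprime, then any $N$ consecutive $e_j$ have sum $O(N/s+s)$, with an absolute constant.

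**Proof:** Modulo one, $s$ consecutive points $j/\alpha$ lie within $2/s$ of $s$ equally spaced points. Their discrepancy is $O(1/s)$. The periodic function $\lceil t\rceil-t-\frac12$ has mean zero and bounded variation, so its sum over these points is $O(1)$ by Koksma's inequality [16]. Split the $N$ terms into blocks of length $s$ and a remainder. □

**Theorem 4:** Let $0<\alpha<1$ and $0<\tau<1$. If $\alpha$ is irrational, $c(\tau)$ is the only optimum of (LP$_\alpha$), and $|c_k(\tau)|=|k|^{-2+o(1)}$ as $|k|\to\infty$ in $\Lambda$. If $\alpha=p/q$ in lowest terms, the optimum is not unique, and $|c_k(\tau)|\asymp|k|^{-2-1/q}$ as $|k|\to\infty$ in $\Lambda$.

**Proof:** *Decay.* Let $\alpha y=J+\theta$, with $J\ge1$ an integer and $|\theta|\le\frac12$. We compare (9) with $\prod_{j\ge1,\,j\ne J}|1-J^2/j^2|=\frac12$. The ratio of the $j$-th factors is

$$\Big(1+\frac{e_j-\theta}{j-J}\Big)\Big(1+\frac{e_j+\theta}{j+J}\Big)\Big(1+\frac{e_j}{j}\Big)^{-2}.$$

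Since $|e_j\pm\theta|\le(1+\alpha)/2<1$, linearizing the logarithms causes a bounded total error. The terms in $\theta$ sum to $-3\theta/(2J)$. The remaining terms give

$$\sum_{j\ne J}e_j\Big(\frac1{j-J}+\frac1{j+J}-\frac2j\Big)=E_J+O(1),\qquad E_J=\sum_{l=1}^{J-1}\frac{e_{J+l}-e_{J-l}-2e_l}{l}.$$

Restoring the factors $j=0$ and $j=J$, we obtain

$$|G_\alpha(z)|\asymp J\,|\theta-e_J|\exp(E_J),\qquad |G_\alpha'(\lambda_J)|\asymp J\exp(E_J). \tag{11}$$

For $\alpha=p/q$, periodicity gives $E_J=q^{-1}\log J+O(1)$. For irrational $\alpha$, Lemma 2 applies with arbitrarily large $s$. Partial summation gives $E_J=O(s+s^{-1}\log J)$, so $E_J=o(\log J)$. The decay estimates follow from (9) and symmetry.

*Rational case.* The optimum $\tilde c(\tau)$ differs from $c(\tau)$, because $\tilde\lambda_p=q+1\notin\Lambda$.

*Irrational case.* We first show that $|F_\alpha(k)|<1$ outside $\Lambda$. Otherwise $|\phi_\alpha(t_0)|=1$ for some $t_0\in(\alpha,1)$. By monotonicity, $\phi_\alpha=1$ on an interval $I$ of length greater than $\alpha$, namely $[0,t_0]$ or $[t_0-1,\alpha]$.

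Choose integers $u,v$ such that $\varepsilon=\alpha u-v$ satisfies $0<\varepsilon<\min(\alpha,|I|-\alpha)$. The function (7), formed with $F_\alpha$, belongs to $B_\alpha$. By equidistribution it vanishes on a set of integers of density $|I|-\varepsilon>\alpha$, so it is identically zero. Thus $\phi_\alpha(l\varepsilon)=1$ for all integers $l$. But some $l\varepsilon$ lies in $[1,1+\alpha]$, where $\phi_\alpha=-1$. This is a contradiction.

By Lemma 1, any optimum $x$ is now supported on $\Lambda$, and each $x_k$ is zero or has the sign of $c_k(\tau)$.

Since $\alpha\mu_j\ge j-\frac12$, we have $|G_\alpha(z)|\le(1+4|y|^2)\cosh(\pi\alpha|y|)$. Together with (11), this shows that $G_\alpha(z)/(z(z-k))$ belongs to $B_\alpha$ for $k\in\Lambda\setminus\{0\}$. Applying (4) to this function, for both $x$ and $c(\tau)$, shows that $(x_k-c_k(\tau))G_\alpha'(k)$ is a constant $\gamma$. Hence

$$x_kG_\alpha'(k)=\gamma+\frac{G_\alpha(\tau)}{\tau-k},\qquad k\in\Lambda.$$

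The left side is nonpositive for $k\ge1$ and nonnegative for $k\le0$. Letting $k\to\pm\infty$ gives $\gamma=0$. □

Call $\psi\in L_1(\mathbb R)$ a *reconstruction function* if $f(t)=\sum_kf(k)\psi(t-k)$ almost everywhere, for each $f\in B_\alpha$. Then $(\psi(\tau-k))_k$ is feasible for almost every $\tau$, and $\|\psi\|_1=\int_0^1\sum_k|\psi(\tau-k)|\,d\tau$. This settles the problem of [2] for all ratios.

**Corollary:** For $0<\alpha<1$, the formula $\psi(\tau-k)=c_k(\tau)$, with $0<\tau<1$ and $k\in\mathbb Z$, defines a reconstruction function of least $L_1$ norm. It is the only one, up to null sets, if and only if $\alpha$ is irrational. □

## 6 The value of the minimum

Theorem 3 gives $|f(\tau)|\le F_\alpha(\tau)\sup_k|f(k)|$ on $B_\alpha$, with equality for $f=F_\alpha$. Hence $C(\alpha)=\max_{0\le\tau\le1}F_\alpha(\tau)$. We compute this number by varying $\alpha$.

**Lemma 3:** The function $C$ is continuous and nondecreasing, and $C(\alpha)=F_\alpha(\frac12)$. For $z\in\mathbb C$ and $Y\ge0$,

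$$F_\alpha(z)=1+\int_0^\alpha G_\beta(z)\,dC(\beta), \tag{12}$$

$$\cosh(\pi\alpha Y)\le F_\alpha(\tfrac12+iY)\le Ke^{\pi\alpha Y}. \tag{13}$$

**Proof:** Let $f\in B_\alpha$ be real on $\mathbb R$, symmetric about $\frac12$, and bounded by one on $\mathbb Z$. Interpolate $F_\alpha-f$, and pair $k$ with $1-k$ in (10). This gives

$$F_\alpha(z)-f(z)=\sum_{j\ge0}w_j\frac{G_\alpha(z)}{1-y^2/\mu_j^2},\qquad w_j=2|c_{\lambda_j}(\tfrac12)|\big(1-(-1)^jf(\lambda_j)\big)\ge0. \tag{14}$$

Taking $f(z)=\cos(\pi\alpha y)$ proves the lower bound in (13). The upper bound is (3).

Put $V(\alpha)=F_\alpha(\frac12)$, which is continuous, and take $f=F_\beta$ with $\beta<\alpha$. Then $\sum w_j=V(\alpha)-V(\beta)$, so $V$ is nondecreasing. Moreover, $w_j=0$ whenever $\lambda_j(\alpha)=\lambda_j(\beta)$.

Fix $z$ and a large integer $J$. A compact subinterval of $(0,1)$ splits into finitely many intervals in whose interiors $\lambda_0,\dots,\lambda_J$ are constant. Let $\beta\le\gamma\le\alpha$ lie in one such interior. Since $\mu_j\ge j+\frac12$, both $G_\gamma(z)$ and the quotients with $j>J$ in (14) equal $\prod_{l\le J}(1-y^2/\mu_l^2)+O(1/J)$. The implied constant depends only on $z$. Therefore

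$$F_\alpha(z)-F_\beta(z)=\int_\beta^\alpha G_\gamma(z)\,dV(\gamma)+O\Big(\frac{V(\alpha)-V(\beta)}J\Big).$$

This extends to the endpoints by continuity. Sum over the intervals and let $J\to\infty$.

As $\beta\to0$, every limit of $F_\beta$ is a bounded entire function equal to $1$ at $0$, so $F_\beta\to1$. We obtain (12) with $V$ in place of $C$. Since $G_\beta\le1$ on $[0,1]$, the maximum of $F_\alpha$ there is attained at $\frac12$. Thus $V=C$. □

We shall identify $dC$ by comparing the two sides of (12) at $z=\frac12+iY$ for large $Y$. The next lemma deals with the left side.

**Lemma 4:** For irrational $\alpha$,

$$\lim_{Y\to\infty}e^{-\pi\alpha Y}F_\alpha(\tfrac12+iY)=c_1(\tfrac12)=\frac12\prod_{j\ge1}\frac{\mu_j^2}{\mu_j^2-\frac14}.$$

**Proof:** The second equality follows from (9). For the first, take $\alpha_\nu=p/q$ as in Theorem 3 and write

$$F_{\alpha_\nu}(z)=e^{-i\pi pz/q}Q(e^{2\pi iz/q}),\qquad Q(X)=\sum_{l=0}^pQ_lX^l.$$

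Choose $u$ with $pu\equiv1\pmod q$, and put $\zeta=e^{2\pi iu/q}$ and $\xi=e^{i\pi/q}$. The conditions in Theorem 1 read $Q(\zeta^r)=\xi^r$ for $0\le r\le p$. The points $\zeta^r$ are the points $e^{2\pi ik/q}$ with $k\in S_\nu$, and $r=p$ corresponds to $k=1$.

Write $P(X)=\prod_{r=0}^{p-1}(X-\zeta^r)=\sum_rP_rX^r$. Then

$$P(\xi)=\sum_rP_rQ(\zeta^r)=\sum_lQ_lP(\zeta^l)=Q_pP(\zeta^p).$$

Now $P(X)/P(\zeta^p)$ is the Lagrange polynomial of the node $k=1$, and $X=\xi$ corresponds to $z=\frac12$. Hence $|Q_p|=L_1^\nu(\frac12)\to c_1(\frac12)$.

On the other hand, discrete Fourier inversion gives

$$Q_p=\frac1q\sum_{r=0}^{q-1}\phi_{\alpha_\nu}(r/q)e^{-i\pi r/q}.$$

Extend $\phi_\alpha$ monotonically to $[0,1]$. Bracketing $t$ by points $\alpha k-j$ shows that $\phi_{\alpha_\nu}(\lfloor qt\rfloor/q)\to\phi_\alpha(t)$ at each interior point of continuity. So $Q_p$ tends to $\sigma=\int_0^1\phi_\alpha(t)e^{-i\pi t}dt$, and $|\sigma|=c_1(\frac12)$.

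Let $H(z)=e^{-i\pi\alpha z}F_\alpha(z)$. Then $H(k)=\phi_\alpha(\{\alpha k\})e^{-i\pi\{\alpha k\}}$, so this sequence has mean $\sigma$ by equidistribution. By (3), the function

$$\frac{H(z)}{(e^{-2\pi iz}-1)(y^2+Y^2)}$$

is $O(|z|^{-2})$ on large squares whose vertical sides pass through half-integers. Its residues therefore sum to zero, which gives

$$\frac{H(\frac12-iY)}{1+e^{-2\pi Y}}-\frac{H(\frac12+iY)}{1+e^{2\pi Y}}=\frac1\pi\sum_k\frac{Y\,H(k)}{(k-\frac12)^2+Y^2}.$$

As $Y\to\infty$, the right side tends to $\sigma$ by partial summation. The second term on the left tends to zero since $\alpha<1$. Finally, $|H(\frac12-iY)|=e^{-\pi\alpha Y}F_\alpha(\frac12+iY)$ by symmetry and (13). □

**Theorem 5:** The product $\rho(\beta)$ in (2) converges to a positive number for every irrational $\beta\in(0,1)$ that is not a Liouville number. For every $0<\alpha<1$ and $0<\tau<1$, the minimum of (LP$_\alpha$) is

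$$F_\alpha(\tau)=1+\int_0^\alpha G_\beta(\tau)\rho(\beta)\,d\beta,$$

and the best constant in Cartwright's theorem is given by (2).

**Proof:** By Lemma 3, it suffices to show that $dC=\rho\,d\beta$. With $e_j=e_j(\beta)$, the product formula for $\sinh$ gives

$$G_\beta(\tfrac12+iY)=(1+4Y^2)\frac{\sinh\pi\beta Y}{\pi\beta Y}R_Y(\beta),\qquad R_Y(\beta)=\prod_{j\ge1}\frac{1+\beta^2Y^2/(j+e_j)^2}{1+\beta^2Y^2/j^2}. \tag{15}$$

By Taylor's formula, the logarithm of the $j$-th factor is

$$-\frac{2e_j}{j}\,\frac{\beta^2Y^2}{j^2+\beta^2Y^2}+O(j^{-2}), \tag{16}$$

with an absolute constant. Thus, uniformly for $Y\ge1$ and $\beta$ in compact subsets of $(0,1)$,

$$\log R_Y(\beta)=-2\sum_{j\le Y}\frac{e_j}j+O(1). \tag{17}$$

*Hölder continuity.* Since $|e_j|\le\beta/2$, (17) bounds $R_Y(\beta)$ below by a constant times $Y^{-\beta}$. Take $Y=1/\varepsilon$, keep only the interval $[\alpha-\varepsilon,\alpha]$ in (12), and use (13) and (15). We obtain, locally uniformly in $\alpha$,

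$$C(\alpha)-C(\alpha-\varepsilon)=O(\varepsilon^{1-\alpha}).$$

So $dC$ gives no mass to sets of Hausdorff dimension zero. The rational and Liouville numbers together form such a set [17].

*Convergence of the product.* Let $\alpha$ be irrational and not a Liouville number. We claim that $\Pi=\prod_{j\ge1}(\alpha\mu_j/j)^2$ converges to a positive number, and that

$$R_Y(\beta)\to1/\Pi\quad\text{as }Y\to\infty,\ \text{ uniformly for }|\beta-\alpha|\le Y^{-1/2}. \tag{18}$$

Since $1/\alpha$ is not a Liouville number, there is $\kappa\ge1$ such that, for all large $X$, it has a continued fraction convergent $r/s$ with $X^{1/\kappa}\le s\le X$. For large $N$ and $Y$, take $X=\min(N,Y)^{1/5}$. Then

$$|1/\beta-r/s|\le s^{-2}+O(Y^{-1/2})\le2s^{-2},$$

so Lemma 2 applies to $\beta$.

The weights multiplying $-e_j$ in (16) decrease with $j$. By partial summation, any run of consecutive indices in $[N,2N)$ contributes

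$$O\big(\min(N,Y)^{-\delta}\min(1,Y^2/N^2)\big),\qquad\delta=1/(5\kappa),$$

to the sum of the main terms in (16). Summing over dyadic blocks, the indices $j\ge N_0$ contribute $O(N_0^{-\delta})$ to $\log R_Y(\beta)$, for $N_0$ large and $Y\ge N_0$.

The same estimate with $\beta=\alpha$ and $Y=\infty$ proves convergence of the series for $\log\Pi$. Each fixed factor in (15) tends to $j^2/(\alpha\mu_j)^2$. This proves (18), and also the first assertion of the theorem.

*Identification of the measure.* Keep the same $\alpha$, put $z=\frac12+iY$ in (12), and multiply by $e^{-\pi\alpha Y}$. The range $\beta\le\alpha-Y^{-1/2}$ contributes $O(e^{-\pi\sqrt Y})$, by (12) and (13) applied at $\alpha-Y^{-1/2}$. On the remaining range we use (15) and (18). With Lemma 4, this gives

$$\int_{\alpha-Y^{-1/2}}^\alpha\pi Ye^{-\pi Y(\alpha-\beta)}\,dC(\beta)\ \longrightarrow\ \frac{\pi^2\alpha}{2}\,\Pi\,c_1(\tfrac12)=\rho(\alpha).$$

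If $C'(\alpha)$ exists, finite or infinite, integration by parts shows that the left side also tends to $C'(\alpha)$. Hence $C'=\rho$ almost everywhere, and $C'$ can be infinite only at rational or Liouville points.

By de la Vallée Poussin's theorem [18, Ch. IV], the singular part of the measure of a continuous nondecreasing function is carried by the set where its derivative is $+\infty$. We have shown that this set has no mass. Thus $dC=\rho\,d\beta$. □

Since $F_{d/m}\in T_{d,m}\subset B_{d/m}$, we also obtain the sharp form of the inequality studied in [9, 10, 11].

**Corollary:** For $m>d\ge1$, every complex polynomial $Q$ of degree at most $d$ satisfies

$$\max_{|X|=1}|Q(X)|\le C(d/m)\max_{X^m=1}|Q(X)|.$$

The constant is attained. It equals the finite sum $\sum_{k\in S}|L_k(\frac12)|$, with $S$ as in Theorem 2. □

For example, $C(3/5)\approx1.522$, whereas the cosine bound is about $1.701$.

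## 7 Special case of rational ratios

**Theorem 6:** Let $\alpha=p/q\in(0,1)$ be in lowest terms. As $\varepsilon\downarrow0$,

$$C(\alpha)-C(\alpha-\varepsilon)\asymp\varepsilon^{1-1/q},\qquad C(\alpha+\varepsilon)-C(\alpha)\asymp\varepsilon^{1+1/q},$$

with constants depending on $\alpha$.

**Proof:** Let $K$ be valid in (13) on a neighborhood of $\alpha$. Fix $T>0$ with $e^{\pi T}\ge4K$, and put $Y=T/\varepsilon$. Then (13) gives

$$|F_{\alpha\pm\varepsilon}(\tfrac12+iY)-F_\alpha(\tfrac12+iY)|\asymp e^{\pi\alpha Y}. \tag{19}$$

Let $\beta$ lie strictly between $\alpha$ and $\alpha\pm\varepsilon$. There is $\eta>0$, depending only on $\alpha$, such that $|j/\beta-j/\alpha|<1/p$ for $j\le\eta/\varepsilon$. Since $j/\alpha\in p^{-1}\mathbb Z$, for these indices $\lambda_j(\beta)$ equals $\lambda_j(\alpha)$ if $\beta>\alpha$, and $\tilde\lambda_j(\alpha)$ if $\beta<\alpha$.

In this range, $e_j(\beta)$ therefore differs by $O(j\varepsilon)$ from a fixed periodic sequence of mean $\mp1/(2q)$. The indices between $\eta/\varepsilon$ and $Y$ contribute $O(1)$ to (17). It follows that $R_Y(\beta)\asymp\varepsilon^{\mp1/q}$. By (15),

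$$G_\beta(\tfrac12+iY)\asymp\varepsilon^{-1\mp1/q}e^{\pi\alpha Y},$$

uniformly in $\beta$. Insert this in (12) and compare with (19). □

Thus $C$ is strictly increasing and locally absolutely continuous, yet at every rational point its left derivative is infinite and its right derivative is zero.

## 8 Conclusions

For one noiseless spike and ideal low-pass measurements, we have solved the $\ell_1$ problem on a uniform grid at every oversampling ratio. An optimum is supported on the two neighbors of the spike and on a rounded progression. This support does not change as the spike moves within its cell. On the line, the optimum is unique exactly for irrational ratios, and its coefficients then decay like $|k|^{-2+o(1)}$.

The same construction gives a reconstruction function of least $L_1$ norm and the sharp constant (2). Theorem 6 shows that this worst-case peak depends on the arithmetic of the sampling rate: sampling slightly faster than a rational rate lowers it much more than sampling slightly slower raises it.

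Theorem 1 relies on translation invariance and on an exact count of zeros. We have not treated spikes in several different cells, noisy data, or general families $a(t)$.
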